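\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Dh}{\widehat{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Keep}{\mathsf{Keep}}
\newcommand{\Free}{\mathsf{Free}}
\newcommand{\Scan}{\mathsf{Scan}}
\newcommand{\Vis}{\mathsf{Visible}}

\title{Private Graph Property Testing without a Degree Promise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private testers in the bounded-degree model rely on the degree bound for their privacy. The known projections that remove this assumption under node differential privacy read the whole graph, and Fichtenberger, Gentle, Mukherjee and Sen asked whether sublinear time suffices. We answer this question in the adjacency-list model with arbitrarily ordered lists.

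First, we give a degree projection that can be evaluated locally. Take any adaptive $Q$-query algorithm that is $(\eps,\delta)$-node private on graphs of degree $O(d)+\widetilde O(\eps^{-2-\kappa})$, where $\kappa>0$ is any constant. Our projection makes it $(2\eps,O(\delta))$-node private on \emph{all} graphs, changes its output on graphs of degree $d$ with probability $O(\delta)$, and uses $Q^{3/2+\kappa}\poly(d,1/\eps,\log(n/\delta))$ queries. We prove that the exponent $3/2$ is optimal for black-box projections when $n\ge Q^3$.

Second, for testers that inspect each vertex with probability at most $Q/n$, we obtain pure privacy on all graphs with $O_d(Q/\eps)$ expected queries, whenever $\eps=\Omega_d(Q/n)$. The factor $1/\eps$ is necessary. In particular, every nontrivial constant-query testable property has expected query complexity $\Theta(1/\eps)$ without the promise, for $C/n\le\eps\le1$, and bipartiteness has complexity $\widetilde\Theta(\sqrt n/\eps)$ for $\eps=\widetilde\Omega(1/\sqrt n)$.
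\end{abstract}

\section{Introduction}

Social and communication networks are often too large to read and too sensitive to publish. Property testing addresses the first difficulty, and differential privacy (DP)~\cite{DMNS06} addresses the second. When vertices represent people, the appropriate guarantee hides a vertex together with all of its edges.

\begin{definition}[Node differential privacy]
For a graph $G$ on $[n]$, let $G-v$ be the graph on $[n]$ obtained by deleting the edges at $v$. Write $X\approx_{\eps,\delta}Y$ if $\Pr[X\in S]\le e^\eps\Pr[Y\in S]+\delta$ and $\Pr[Y\in S]\le e^\eps\Pr[X\in S]+\delta$ for every event $S$. An algorithm $\cA$ is $(\eps,\delta)$-node-DP on a class of graphs if $\cA(G)\approx_{\eps,\delta}\cA(G-v)$ for every $G$ in the class and every $v$.\footnote{Rewiring a vertex takes two such steps, so the definition in terms of rewiring is equivalent up to constant factors for $\eps\le1$.} The case $\delta=0$ is called pure $\eps$-node-DP.
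\end{definition}

\begin{definition}[Bounded-degree tester]
A graph is \emph{$d$-bounded} if its maximum degree is at most $d$. A $\gamma$-tester for a graph property $\Pi$ accepts each $d$-bounded graph in $\Pi$ with probability at least $2/3$. It rejects with probability at least $2/3$ each $d$-bounded graph that is \emph{$\gamma$-far} from $\Pi$, that is, more than $\gamma dn$ edge modifications away. We call $\Pi$ \emph{nontrivial} (for given $n,d,\gamma$) if graphs of both kinds exist.
\end{definition}

Fichtenberger, Gentle, Mukherjee and Sen~\cite{FGMS26} showed that the usual sampling procedures of this model amplify privacy. They obtained testers for subgraph freeness and for hyperfinite graphs with $\eps=O(1/n)$, and for bipartiteness with $\eps=\widetilde O(1/\sqrt n)$. These guarantees hold on $d$-bounded graphs. A single well-connected person takes the input out of that class, so one would like the degree bound to be needed for accuracy only.

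The standard remedy is to \emph{project} the input onto the bounded-degree graphs before using it~\cite{BBDS13,KNRS13}. For edge privacy one can keep an edge when it is among the first $d$ at both endpoints, a rule that is easy to evaluate locally. The known projections for node privacy process the entire graph. Whether they have sublinear-time counterparts is the first question posed in~\cite[Section 1.3]{FGMS26}. In this work, we construct such projections and prove nearly matching lower bounds.

\paragraph{Recent Work.}
The strongest previous projection is due to Aden-Ali, Sealfon, Smith, Steinke and Ullman~\cite{ASSSU26}. They introduced \emph{distributional node stability}, the requirement that $\cP(G)-v\approx_{\eps,\delta}\cP(G-v)$, and achieved it with output degree $(1+o(1))d+\widetilde O(\eps^{-2})$ in time nearly linear in the number of edges. We use their notion, restricted to observers that make few queries. With a slightly larger output degree, we reduce the dependence on the size of the graph to polylogarithmic. Their projection also retains many edges of graphs that violate the degree bound. We make no such claim for ours.

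\subsection{Our Results}

The input is accessed by degree and neighbor queries, and its adjacency lists may be in any order. \emph{All our query bounds refer to every input graph}, whether or not it is $d$-bounded. We measure bounded-degree algorithms in \emph{probes}, where a probe returns all neighbors of a vertex. An algorithm with $Q$ queries needs at most $Q$ probes.

\paragraph{Projections for arbitrary algorithms.}
Our first result allows any adaptive algorithm with any output domain.

\begin{theorem}[Local projection, Informal version of Theorem~\ref{thm:proj} and Corollary~\ref{cor:proj}]
Fix $\kappa\in(0,1]$, and let $\eps,\delta\in(0,1)$. There is $\Dh=O(d)+\widetilde O(\eps^{-2-\kappa})$ such that every $Q$-probe algorithm that is $(\eps,\delta)$-node-DP on $\Dh$-bounded graphs can be made $(2\eps,O(\delta))$-node-DP on all graphs. Its output on $d$-bounded graphs changes by $O(\delta)$ in total variation, and it makes at most
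\[
Q^{3/2+\kappa}\cdot\poly\bigl(d,1/\eps,\log(n/\delta)\bigr)
\]
queries. The polynomial depends on $\kappa$.
\end{theorem}

One might expect a cost linear in $Q$. This is impossible, even for $d=1$ and constant $\eps$.

\begin{theorem}[Optimality of the exponent, Informal version of Theorem~\ref{thm:projlb}]
Let $n\ge Q^3$. Suppose a projection preserves $1$-bounded graphs and keeps every $1$-node-DP algorithm with $Q$ probes $(2,Q^{-1/2})$-node-DP. Then answering $Q$ probes to the projected graph requires $\Omega(Q^{3/2})$ queries.
\end{theorem}

\paragraph{Private property testing.}
For testers we do better by using the fact that they spread their probes over the graph. An algorithm has \emph{exposure} $Q$ if, on every $d$-bounded graph, it probes each vertex with probability at most $Q/n$. (The quantity $Q/n$ is known elsewhere as revealment~\cite{SS10}.) The disc samplers and random walks of~\cite{FGMS26} have exposure at most a constant times their query bounds.

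\begin{theorem}[Removing the promise from a tester, Informal version of Theorem~\ref{thm:tester}]
Fix $d$. A tester with exposure $Q$ can be made pure $\eps$-node-DP on all graphs, with $O(Q/\eps)$ expected queries, for all $\eps\le1$ with $\eps=\Omega(Q/n)$.
\end{theorem}

Here the original tester is only ever run on $d$-bounded graphs. Theorem~\ref{thm:testerlb} shows that the factor $1/\eps$ is necessary for all testers, including those that use no projection. Together, the two bounds determine the following complexities.

\begin{theorem}[Tight bounds, Informal version of Corollaries~\ref{cor:const} and~\ref{cor:bip}]
Fix $d$ and $\gamma$. The optimal expected query complexity of a $\gamma$-tester that is $\eps$-node-DP on all graphs is
\begin{itemize}
\item $\Theta(1/\eps)$ for \emph{every} nontrivial constant-query testable property and all $C/n\le\eps\le1$, where $C$ is a constant;
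\item $\widetilde\Theta(\sqrt n/\eps)$ for bipartiteness, when $d\ge3$, $\gamma$ is small, and $\poly(\log n)/\sqrt n\le\eps\le1$.
\end{itemize}
\end{theorem}

Under the promise, constantly many queries give $\eps=O(1/n)$~\cite{FGMS26}. Without it, the same privacy costs $\Theta(n)$ queries. The first item covers all hyperfinite properties, so it also removes the assumption in~\cite{FGMS26} that the input itself is hyperfinite.

\subsection{Technical Overview}

Adding $k\approx1/\eps$ vertices adjacent to everything barely changes the output of a private algorithm, but it buries each true neighbor among $k$ false ones. This is the source of our lower bounds. It also suggests an algorithm: discard vertices whose degree is above a noisy threshold $D\ge k$. Two problems remain. A new vertex can shift \emph{every} degree by one, so it affects a $1/D$ fraction of the decisions. Moreover, the surviving graph has degree about $D$, which is far above $d$.

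\paragraph{Peeling with fresh randomness.}
An observer who sees $Q$ decisions, each perturbed by $1/D$, has privacy loss about $\sqrt Q/D$. We therefore take $D\approx\sqrt Q$, and we must lower the degree from $D$ using little more than $D$ queries per probe. We peel in a constant number of levels. Each level samples neighbors and evaluates the previous levels on them \emph{afresh}. The final decisions are then independent, with probabilities that are deterministic functions of $G$. We split the effect of a new vertex on these probabilities into a part that is uniformly about $1/D$ and a part that is small in a weighted $\ell_2$ norm. An observer with $Q$ probes can detect neither.

\paragraph{Fingerprinting.}
A cheap projection must keep an isolated edge and must lose an edge buried under $k$ hubs. It thus distinguishes all-zero columns from all-one columns in a database with $k$ rows and $\Theta(Q)$ columns. Doing this privately forces $k=\Omega(\sqrt Q)$.

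\paragraph{A conservation law.}
For testers, $\eps$ can be as small as $1/n$, and we need stability in $\ell_1$. We use a version of random greedy matching in which every recursive call is independent. Its survival probabilities solve a system of differential equations. One potential function for this system bounds both the influence of a vertex and the total cost. A short random test of degrees then damps the tester on graphs with many vertices near the threshold.

\subsection{Discussion}

The $Q^{3/2}$ lower bound concerns projections that serve all algorithms. We do not know an individual problem for which removing the promise costs this much. Our tight bounds for testers are for the expected number of queries, and our worst-case bound is larger by a factor $1/\eps$ (Remark~\ref{rem:worst}). Our lower bounds use the freedom to order adjacency lists, and we leave sorted lists open.

\subsection{Additional Related Works}

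\paragraph{Node Privacy.}
Truncation at a random degree threshold appears in~\cite{KNRS13}, and greedy projections in~\cite{DLL16,JSW24}. Noisy peeling was used for edge privacy in~\cite{DLR22}. Our fingerprinting calculation is the standard one~\cite{Tar08,BUV14,SU15}; the new step is the reduction from projections.

\paragraph{Sublinear Algorithms.}
Private sublinear algorithms for graph parameters are given in~\cite{BGM22,BGMZ23}, and node-private testers for dense graphs in~\cite{DT26}. Fingerprinting was used to separate privacy from sublinear time in~\cite{BFGM25}. Our first construction draws on local peeling~\cite{PR07} and its sampled version~\cite{KMNT20}. Our second draws on local simulation of greedy matching~\cite{NO08,YYI09,Beh21}, and its stability is a continuous relative of the alternating-path argument in~\cite{DLL16}.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes the model and gives two elementary lemmas. Section~\ref{sec:proj} treats arbitrary algorithms. Section~\ref{sec:test} treats testers and can be read independently of Section~\ref{sec:proj}.

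\section{Preliminaries}\label{sec:prelim}

Graphs are simple and undirected, on a known vertex set $[n]$ with $n\ge2$, and $u\sim z$ denotes adjacency. Throughout, $d\ge1$. The notation $\widetilde O(\cdot)$ hides factors polylogarithmic in $n/(\eps\delta)$, or in $n$ under pure privacy. For a sum $X$ of independent bits, we use the Chernoff bounds $\Pr[X\ge R]\le2^{-R}$ for $R\ge6\E X$, and $\Pr[X\le\mu/8]\le e^{-3\mu/8}$ for $\mu\le\E X$.

\paragraph{The adjacency-list model.}
A \emph{query} returns $\deg(u)$ or the $i$th entry in the list of $u$. Passing from $G$ to $G-v$ keeps the remaining entries in order. Algorithms must be correct and private for every ordering of the lists. A \emph{probe} returns the set of neighbors of $u$, and a $Q$-probe algorithm makes at most $Q$ probes on every input.

\begin{definition}[Projection and simulator]
A \emph{projection} $\cP$ maps each input $G$ to a random subgraph $\cP(G)$ on the same vertex set. A \emph{$(Q,C,\xi)$-simulator} for $\cP$ is a randomized procedure with memory that answers $Q$ adaptive probes using at most $C$ queries to $G$ in total. For every $G$ and every $Q$-probe algorithm, the resulting transcript must be within total variation distance $\xi$ of the transcript on $\cP(G)$.
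\end{definition}

\paragraph{Observing independent bits.}
The next lemma is a weighted form of the usual moment bound for adaptive composition (see~\cite{BS16}). The weights make bits that are rarely $1$ cheap to read.

\begin{lemma}\label{lem:bits}
Let $X,X'$ be vectors of independent bits with means $p_u,p'_u\in(0,1)$, and let $\lambda,m\ge1$. Suppose that $|\log(p_u/p'_u)|$ and $|\log((1-p_u)/(1-p'_u))|$ are at most $y_u\le1/\lambda$. Suppose an observer adaptively reads a set $U$ of coordinates that always satisfies
\[
\sum_{u\in U}\min(p_u,p'_u)\,y_u^2\le\frac1{22\lambda^2}.
\]
Then its views of $X$ and $X'$ are related by $\approx_{2m/\lambda,\,e^{-m}}$.
\end{lemma}

\begin{proof}
Consider one bit, with likelihood ratio $R$. Since $e^y-1\le2y$, we have $|p-p'|\le2y\min(p,p')$ and $|p-p'|\le2y\min(p',1-p')\le4yp'(1-p')$. Hence $\E_{X'}(R-1)^2\le8y^2\min(p,p')$. Taylor's theorem gives $R^{\lambda+1}\le1+(\lambda+1)(R-1)+e\lambda^2(R-1)^2$, so
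\[
\E_XR^\lambda=\E_{X'}R^{\lambda+1}\le\exp\bigl(22\lambda^2y^2\min(p,p')\bigr).
\]
Thus the product of $R_u^\lambda\exp(-22\lambda^2y_u^2\min(p_u,p'_u))$ over the coordinates read so far is a supermartingale under $X$. The likelihood ratio of the whole view therefore has $\lambda$th moment at most $e$. It exceeds $e^{2m/\lambda}$ with probability at most $e^{1-2m}\le e^{-m}$. The other direction is symmetric.
\end{proof}

\paragraph{Searching in shuffled lists.}
Both lower bounds use the following observation.

\begin{lemma}\label{lem:hidden}
Consider fixed lists of length at least $k$, each with at most $d$ marked entries, shuffled independently and uniformly. An algorithm that reads $q$ entries in expectation finds a marked entry in at most $(2d+2)q/k$ lists in expectation.
\end{lemma}

\begin{proof}
In expectation, at most $2q/k$ lists have more than $k/2$ entries read. While a list has at most $k/2$ entries read, none of them marked, the next read finds a marked entry with conditional probability at most $2d/k$.
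\end{proof}

\section{Local Projections for Arbitrary Algorithms}\label{sec:proj}

In this section, we construct the local projection and then prove that its cost is nearly optimal in $Q$.

\begin{theorem}[Local node-stable projection]\label{thm:proj}
Fix $\kappa\in(0,1]$. For all $d,Q\le n$ and $\eps,\delta\in(0,1)$, there are $\Dh=O(d)+\widetilde O_\kappa(\eps^{-2-\kappa})$ and a projection $\cP$ with the following properties.
\begin{enumerate}
\item $\cP(G)$ is always $\Dh$-bounded. If $G$ is $d$-bounded, then $\cP(G)=G$ with probability at least $1-\delta$.
\item For every graph $G$, vertex $v$ and $Q$-probe algorithm $\cA$,
\[
\cA(\cP(G)-v)\approx_{\eps,\delta}\cA(\cP(G-v)).
\]
\item $\cP$ has a $(Q,C,\delta)$-simulator with $C=O_\kappa(Q^{3/2+\kappa})\cdot\bigl(d\log(2n/\delta)/\eps\bigr)^{O_\kappa(1)}$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Removing the promise]\label{cor:proj}
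Let $\cA$ be a $Q$-probe algorithm that is $(\eps_0,\delta_0)$-node-DP on $\Dh$-bounded graphs, with $\eps_0\le1$. Running $\cA$ on the simulator is $(\eps_0+\eps,O(\delta_0+\delta))$-node-DP on all graphs. On $d$-bounded $G$, its output is within total variation distance $2\delta$ of $\cA(G)$.
\end{corollary}

\begin{proof}
We have $\cA(\cP(G))\approx_{\eps_0,\delta_0}\cA(\cP(G)-v)\approx_{\eps,\delta}\cA(\cP(G-v))$, and simulation changes each end by at most $\delta$ in total variation. The last claim follows from items 1 and 3.
\end{proof}

\subsection{Peeling with fresh randomness}

\paragraph{Parameters.}
Let $c=\lceil6/\kappa\rceil$, and fix an integer $L>2c$ with $\frac{L+3c+2}{2L-4c}\le\frac12+\kappa$. For a large constant $C_\kappa$, set
\begin{gather*}
m=\Bigl\lceil C_\kappa\log\frac n{\eps\delta}\Bigr\rceil,\qquad
\lambda=\lceil2m^2/\eps\rceil,\qquad M=(36m)^{L+1},\qquad H=10\lambda M,\\
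B=\bigl\lceil768\,dH^2Q^{1/(2L-4c)}\bigr\rceil,\qquad
D_i=B^{L+2-i}\quad(0\le i\le L),\qquad Q_1=QB^{3c}.
\end{gather*}
We call a quantity \emph{negligible} if it is at most $(nm/\eps)^{O_\kappa(1)}2^{-m}$, with an exponent that does not depend on $C_\kappa$. Each such quantity is below $\delta$ once $C_\kappa$ is large.

\paragraph{Races.}
A \emph{race} draws independent red and green points until one color has appeared $m$ times. It is \emph{won} if that color is green. Let $\psi(x)$ be the probability of winning when the odds of red to green are $(x+1):16$.

\begin{lemma}\label{lem:race}
For $x\ge0$, both $\log\psi(x)$ and $\log(1-\psi(x))$ are $2m$-Lipschitz functions of $\log(x+1)$. Moreover,
\[
1-\psi(x)\le2^{-m}\ \text{ for }x\le1,\qquad \psi(x)\le2^{-m}\ \text{ for }x\ge128,\qquad x\psi(x)\le32 .
\]
\end{lemma}

\begin{proof}
The race is decided by the majority of $2m-1$ points. With $r=(x+1)/16$, each of $\psi$ and $1-\psi$ has the form $F(r)/(1+r)^{2m-1}$, where $F$ is a polynomial of degree at most $2m-1$ with nonnegative coefficients. The logarithms of numerator and denominator have derivatives in $[0,2m-1]$ with respect to $\log r$. A color of probability $p$ prevails with probability at most $\binom{2m-1}{m}p^m\le(4p)^m$, and at most $2p$ by Markov's inequality. The three bounds follow.
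\end{proof}

\paragraph{The first stage.}
We define a recursive procedure $\Keep(u,i)$. Every call uses fresh randomness, and $\Keep(u,-1)$ is always true.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
$\Keep(u,i)$: run the races of levels $0,1,\dots,i$ at $u$ in order. Return false at the first loss, and true if all are won.

\smallskip
\emph{Race of level $j$ at $u$}: draw uniformly, with replacement, from $16D_j$ green slots, $D_j$ red slots, and one slot for each neighbor of $u$. A colored slot gives a point of its color. The slot of a neighbor $z$ gives a red point if $\Keep(z,j-1)$ is true, and no point otherwise.
\end{minipage}}
\end{center}

Let $a_i(u)=\Pr[\Keep(u,i)\text{ is true}]$. Then
\begin{equation}\label{eq:rec}
a_{-1}(u)=1,\qquad S_i(u):=\sum_{z\sim u}a_{i-1}(z),\qquad a_i(u)=a_{i-1}(u)\,\psi\bigl(S_i(u)/D_i\bigr).
\end{equation}
In particular, Lemma~\ref{lem:race} gives
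\begin{equation}\label{eq:load}
a_i(u)S_i(u)\le32D_i\,a_{i-1}(u).
\end{equation}
The first stage $\cP_1$ \emph{keeps} each vertex $u$ independently with probability $a_L(u)$, and retains the edges between kept vertices.

The graph $\cP_1(G)$ is $\Delta_1$-bounded, for $\Delta_1:=768D_L\le B^3$, except with negligible probability. Indeed, if $S_L(u)\ge128D_L$, then $u$ is kept with probability at most $2^{-m}$. Otherwise $u$ has fewer than $128D_L$ kept neighbors in expectation, and the Chernoff bound applies.

\begin{lemma}[Cost of the first stage]\label{lem:cost}
$\cP_1$ has a simulator for $Q_1$ probes with $O((74m)^LQ_1D_0)$ queries and negligible error.
\end{lemma}

\begin{proof}
When the decision for $u$ is first needed, the simulator runs $\Keep(u,L)$ and stores the result. It never stores results of recursive calls. To answer a probe at $u$, it obtains the decision for $u$ and, if $u$ is kept, those for all its neighbors. This simulation is exact, and it remains to bound its cost.

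A call \emph{reaches} level $j$ if it starts its race of level $j$. We consider three failures.
\begin{enumerate}
\item[(i)] A race of level $j$ is won at a vertex $u$ with $S_j(u)\ge128D_j$.
\item[(ii)] More than $72mD_j/D_i$ of the calls made directly by one race of level $i$ reach level $j$, for some $j<i$.
\item[(iii)] In one probe, more than $768D_j$ of the new evaluations at neighbors reach level $j$, for some $j$.
\end{enumerate}
Failure (i) has probability at most $2^{-m}$ per race. In its absence, a race of level $i$ at $u$ starts only if $S_j(u)<128D_j$ for all $j<i$. A call at $z$ reaches level $j$ with probability $a_{j-1}(z)$. So the odds of a draw whose call reaches level $j$, against a green draw, are $S_j(u):16D_i$, which is at most $r:1$ for $r=8D_j/D_i$. The first $8m(r+1)\le72mD_j/D_i$ draws of these two kinds include $m$ green ones except with probability $e^{-3m}$. This bounds (ii). In (iii), the probed vertex $u$ is kept, so in the absence of (i) the count has mean at most $S_j(u)<128D_j$. It exceeds its limit with probability at most $2^{-m}$.

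Let $R_i$ be the largest cost of a race of level $i$ without failures. Level $0$ needs only a degree query, so $R_0=1$. For $i\ge1$,
\[
R_i\le1+\sum_{j<i}72m\frac{D_j}{D_i}(R_j+1).
\]
Thus $\Sigma_i=\sum_{j\le i}D_j(R_j+1)$ satisfies $\Sigma_0=2D_0$ and $\Sigma_i\le74m\Sigma_{i-1}$. A probe without failures costs at most $769\Sigma_L$. We halt the simulator after $769Q_1\Sigma_L$ queries. Every race makes a query, so a union bound over the races and probes within this budget shows that a failure has negligible probability.
\end{proof}

\subsection{Stability of the projection}

Fix $G$ and $v$, and use primes for the quantities~\eqref{eq:rec} in $G-v$. In the next two lemmas, $u$ and $z$ range over vertices other than $v$. Define
\[
b_i(u)=\min(a_i(u),a'_i(u)),\qquad
y_i(u)=2m\sum_{j=0}^i\left|\log\frac{S_j(u)+D_j}{S'_j(u)+D_j}\right|.
\]
By Lemma~\ref{lem:race}, $a_i(u)$ and $a'_i(u)$ are within a factor $e^{y_i(u)}$. So are $1-a_i(u)$ and $1-a'_i(u)$, as one sees by summing over the level of the first lost race.

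\begin{lemma}[Effect of one vertex]\label{lem:effect}
We have $y_L(u)\le M/D_L$ for all $u$. For every set $U\subseteq[n]\setminus\{v\}$,
\[
\sum_{u\in U}b_L(u)y_L(u)^2\le2M^2\Bigl(\frac{1}{D_0^2}\sum_{u\in U}b_L(u)+\frac1B\Bigr).
\]
\end{lemma}

\begin{proof}
For $i\ge1$, define a substochastic operator $P_i$ and a source $s_i$ by
\[
(P_if)(u)=\frac{\sum_{z\sim u}b_{i-1}(z)f(z)}{D_i+\sum_{z\sim u}b_{i-1}(z)},\qquad
s_i(u)=\one\{u\sim v\}\frac{a_{i-1}(v)}{D_i}.
\]
If $y_{i-1}\le1$ everywhere, then
\[
|S_i(u)-S'_i(u)|\le\one\{u\sim v\}a_{i-1}(v)+2\sum_{z\sim u}b_{i-1}(z)y_{i-1}(z).
\]
The denominator of $(P_if)(u)$ is at most both $S_i(u)+D_i$ and $S'_i(u)+D_i$. Since $|\log(x/x')|\le|x-x'|/\min(x,x')$, we get
\begin{equation}\label{eq:y}
y_i\le y_{i-1}+4mP_iy_{i-1}+2ms_i .
\end{equation}
Also $y_0\le2m/D_0$. By induction, $y_i\le(7m)^{i+1}/D_i\le M/D_L\le1$. This proves the first claim and justifies~\eqref{eq:y} at every level.

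Next, \eqref{eq:y} gives $y_i\le\alpha_i+\beta_i$, where $\alpha_i=(5m)^i\,2m/D_0$ is a constant and
\[
\beta_0=0,\qquad\beta_i=\beta_{i-1}+4mP_i\beta_{i-1}+2ms_i.
\]
We bound $\beta_i$ in the norm $\|f\|_i^2=\sum_ub_{i-1}(u)f(u)^2$, which is nonincreasing in $i$. Apply~\eqref{eq:load} at level $i-1$, in whichever of the two graphs attains the minimum in $b_{i-2}(z)$. This yields
\[
b_{i-1}(z)\sum_{u\sim z}b_{i-1}(u)\le32D_{i-1}b_{i-2}(z).
\]
By Cauchy--Schwarz, $(P_if)(u)^2\le D_i^{-1}\sum_{z\sim u}b_{i-1}(z)f(z)^2$. Exchanging sums gives
\[
\|P_if\|_i^2\le32B\,\|f\|_{i-1}^2.
\]
Applying~\eqref{eq:load} at $v$ gives $\|s_i\|_i^2\le a_{i-1}(v)S_{i-1}(v)/D_i^2\le32B/D_i$. Hence $\nu_i=\sqrt{D_i}\,\|\beta_i\|_i$ satisfies $\nu_i\le24m\nu_{i-1}+12m\sqrt B$, and so $\nu_L\le M\sqrt B$. As $D_L=B^2$, we obtain $\|\beta_L\|_L^2\le M^2/B$. The second claim follows from $y_L^2\le2\alpha_L^2+2\beta_L^2$, $\alpha_L\le M/D_0$ and $b_L\le b_{L-1}$.
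\end{proof}

\begin{lemma}[Stability of the first stage]\label{lem:first}
For every $Q_1$-probe algorithm $\cA$, we have $\cA(\cP_1(G)-v)\approx_{\eps/m,\xi}\cA(\cP_1(G-v))$ with $\xi$ negligible.
\end{lemma}

\begin{proof}
Both graphs are obtained from $G-v$ by keeping the vertices $u\ne v$ independently, with probabilities $a_L(u)$ and $a'_L(u)$ respectively. We regard $\cA$ as an observer of these decisions who knows $G-v$.

Call $u$ \emph{heavy} if $S'_L(u)\ge128D_L$. Then $a'_L(u)\le2^{-m}$ and $a_L(u)\le e\,2^{-m}$. At a negligible cost in total variation, the observer may therefore answer probes at heavy vertices with the empty set, reading nothing. A probe at $v$ also reads nothing. Any other probe reads the decisions for $u$ and its neighbors, whose total $b_L$-weight is at most $1+S'_L(u)\le129D_L$.

The total weight read is thus at most $129Q_1D_L\le QB^{3c+3}$. This is at most $D_0^2/H^2$, because $B^{2L-4c}\ge Q$ and $B\ge H^2$. By Lemma~\ref{lem:effect}, the sum in Lemma~\ref{lem:bits} is at most $4M^2/H^2=1/(25\lambda^2)$, and $y_L\le1/\lambda$. Lemma~\ref{lem:bits} applies, and $2m/\lambda\le\eps/m$.
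\end{proof}

The degree $\Delta_1$ still contains a small power of $Q$. It is now low enough that we can afford to reduce it by exact counting.

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
Let $W=1408\lambda m$ and $\Dh=\max(128d,W^{2+\kappa})$, and note that $\Delta_1>\Dh$. For $j=2,3,\dots$, as long as $\Delta_{j-1}>\Dh$, set
\[
T_j=\max\bigl(d,\lceil10\lambda m\sqrt{\Delta_{j-1}}\rceil\bigr),\qquad\Delta_j=128T_j.
\]
Stage $\cP_j$ keeps each vertex $u$ of its input independently, with probability $\psi(\deg(u)/T_j)$ if $\deg(u)\le\Delta_j$ and with probability $0$ otherwise. Its output is always $\Delta_j$-bounded. Since $\Delta_{j-1}>W^{2+\kappa}$,
\[
\Delta_j\le\max\bigl(128d,W\sqrt{\Delta_{j-1}}\bigr)\le\max\bigl(128d,\Delta_{j-1}^{1-\kappa/6}\bigr).
\]
So the sequence decreases strictly and ends at an index $J=O_\kappa(\log\log\Delta_1)\le m$. Let $\cP=\cP_J\circ\dots\circ\cP_1$.

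\emph{Item 1.} The output is $\Delta_J$-bounded, and $\Delta_J\le\Dh$. On a $d$-bounded graph, $\psi$ is only evaluated at arguments at most $1$. Hence some vertex is dropped with probability at most $n(L+J)2^{-m}$.

\emph{Item 3.} By storing decisions, a probe to $\cP_j(F)$, for $j\ge2$, is answered exactly with at most $\Delta_j+1\le\Delta_{j-1}$ probes to $F$. So $Q$ probes to $\cP(G)$ need at most
\[
Q\prod_{j<J}\Delta_j\le Q\Delta_1^{6/\kappa}\le Q_1
\]
probes to $\cP_1(G)$. By Lemma~\ref{lem:cost}, these cost $O((74m)^LQB^{L+3c+2})$ queries. The choices of $B$ and $L$ give the stated bound.

\emph{Item 2.} Let $G_0=G$ and $G_j=\cP_j(G_{j-1})$. Consider the hybrids
\[
Y_j=\cA\bigl(\cP_J\circ\dots\circ\cP_{j+1}(G_j-v)\bigr),\qquad0\le j\le J.
\]
Then $Y_0=\cA(\cP(G-v))$ and $Y_J=\cA(\cP(G)-v)$. We claim that $Y_{j-1}\approx_{\eps/m,\xi}Y_j$ with $\xi$ negligible. For $j=1$ this is Lemma~\ref{lem:first}, by the probe count above.

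For $j\ge2$, condition on $F=G_{j-1}$. Except with negligible probability, $F$ is $\Delta_{j-1}$-bounded. It suffices to compare the decisions of $\cP_j$ at all vertices other than $v$, on the inputs $F$ and $F-v$. Ignoring the cutoff at $\Delta_j$ changes their law by at most $n2^{-m}$. By Lemma~\ref{lem:race}, we may then take $y_u=2m/T_j\le1/\lambda$ for neighbors of $v$, and $y_u=0$ elsewhere. Since $\sum_uy_u^2\le4m^2\Delta_{j-1}/T_j^2\le1/(25\lambda^2)$, Lemma~\ref{lem:bits} proves the claim. Chaining the $J\le m$ comparisons completes the proof.
\end{proof}

\subsection{A lower bound for local projections}

The next theorem places no restriction on the output degree of the projection. Its hypotheses are met by Theorem~\ref{thm:proj} with $d=1$, $\eps=1/2$ and $\delta=1/Q$, for large $Q$. At $n=Q^3$, the upper and lower bounds are therefore $\widetilde O(Q^{3/2+\kappa})$ and $\Omega(Q^{3/2})$.

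\begin{theorem}[The exponent $3/2$ is necessary]\label{thm:projlb}
Let $Q$ be sufficiently large and $n\ge Q^3$. Suppose a projection $\cP$ satisfies the following.
\begin{enumerate}
\item $\Pr[\cP(G)=G]\ge0.999$ for every $1$-bounded $G$.
\item Whenever a $Q$-probe algorithm $\cA$ is $1$-node-DP on all graphs, $\cA\circ\cP$ is $(2,Q^{-1/2})$-node-DP on all graphs.
\end{enumerate}
Then every $(Q,C,0.001)$-simulator for $\cP$ has $C=\Omega(Q^{3/2})$.
\end{theorem}

\begin{proof}
Let $t=\lfloor Q/40\rfloor$ and $k=\lfloor\sqrt t/100\rfloor$, and suppose that $C\le kt/100$.

Choose distinct uniformly random vertices: \emph{hubs} $h_1,\dots,h_k$, and \emph{pairs} $(u_{j\ell},w_{j\ell})$ for $j\in[t]$ and $\ell\in[40]$. For $x\in\{0,1\}^{k\times t}$, the graph $G_x$ contains every pair as an edge, and contains $h_iu_{j\ell}$ when $x_{ij}=1$. Each $u_{j\ell}$ receives an independent uniform ordering of the hubs and its partner $w_{j\ell}$, and lists its neighbors in that order. The lists of hubs are sorted.

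For each choice of vertices, define an algorithm $\cA$ that probes all the $u_{j\ell}$. For each $j$, it counts the pairs of column $j$ that are edges and adds Laplace noise of scale $1$. It outputs $z_j=1$ if the result is below $20$, and $z_j=0$ otherwise. The pairs are disjoint, so $\cA$ is $1$-node-DP. Let $z(x)=\cA(\cP(G_x))$, including the random choice of vertices and orders. Setting row $i$ to zero replaces $G_x$ by $G_x-h_i$. By hypothesis 2,
\begin{equation}\label{eq:row}
z(x)\approx_{2,\,Q^{-1/2}}z(x\text{ with row }i\text{ set to zero}).
\end{equation}

\emph{All-zero columns.} Fix $x$ whose column $j$ is zero. Let $G^0$ consist of the $40$ pairs of that column only, and run the simulator on the probes $u_{j1},\dots,u_{j,40}$. Given these pairs, its run on $G^0$ is independent of the at most $3Q$ other chosen vertices. It queries one of them with probability $O(CQ/n)=o(1)$, and otherwise its run on $G_x$ is the same. By hypothesis 1 and two uses of the simulation guarantee, all $40$ pairs survive in $\cP(G_x)$ with probability at least $0.997-o(1)$. Hence
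\begin{equation}\label{eq:zero}
\Pr[z_j=1]\le0.01.
\end{equation}

\emph{All-one columns.} Fix $x$, reveal the hubs and the $u_{j\ell}$, and run the simulator on all $40t$ probes. A partner is \emph{exposed} once it is read from a list or is itself queried. By Lemma~\ref{lem:hidden}, at most $4C/k$ partners in all-one columns are read from lists, in expectation. Given the view of the simulator, an unexposed partner is uniform among at least $n/2$ vertices. So $O(CQ/n)=o(1)$ partners are exposed by being queried, in expectation. Likewise, in expectation $O(Qk/n)=o(1)$ unexposed partners $w_{j\ell}$ appear in an answer for $u_{j\ell}$ of size at most $k+1$. True answers are never larger, since $\cP(G_x)\subseteq G_x$.

Thus at most $4C/k+0.001\cdot40t+o(1)$ pairs of all-one columns survive in $\cP(G_x)$, in expectation. The output $z_j=0$ requires at least $10$ surviving pairs or noise at least $10$. Therefore
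\begin{equation}\label{eq:ones}
\E\,\#\{j:\text{column $j$ is all ones and }z_j=0\}\le0.4C/k+0.004t+e^{-10}t+o(1)\le0.01t.
\end{equation}

\emph{Fingerprinting.} Choose $p_1,\dots,p_t$ independently. With probability $1/3$ each, $p_j$ is $0$, is $1$, or is drawn from the density $1/(\pi\sqrt{p(1-p)})$ on $(0,1)$. Given $p$, let the $x_{ij}$ be independent bits with means $p_j$. Let $g_j(p)=\E[z_j\mid p_j=p]$, which is a polynomial in $p$. By~\eqref{eq:zero} and~\eqref{eq:ones}, $\sum_j(g_j(1)-g_j(0))\ge0.96t$.

Set $\zeta_{ij}=(x_{ij}-p_j)/\sqrt{p_j(1-p_j)}$ if $0<p_j<1$, and $\zeta_{ij}=0$ otherwise. Differentiating the law of column $j$ gives $\E[z_j\sum_i\zeta_{ij}\mid p_j=p]=\sqrt{p(1-p)}\,g_j'(p)$. So $Z_i=\sum_jz_j\zeta_{ij}$ satisfies
\[
\sum_i\E Z_i=\frac1{3\pi}\sum_j\bigl(g_j(1)-g_j(0)\bigr)\ge0.1t.
\]
Let $z'$ be the output with row $i$ set to zero. Given $p$, it is independent of row $i$, so $\E(\sum_jz'_j\zeta_{ij})^2\le t$. For fixed $x$ and $p$, we have $|Z_i|\le\sum_j|\zeta_{ij}|$, and this bound has mean at most $t$. Applying~\eqref{eq:row} and averaging gives $\E|Z_i|\le e^2\sqrt t+Q^{-1/2}t\le9\sqrt t$. Hence $0.1t\le9k\sqrt t\le0.09t$, a contradiction.
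\end{proof}

\section{Private Testers without a Degree Promise}\label{sec:test}

In this section, we prove the upper and lower bounds for testers and then apply them. Recall that exposure $Q$ means that each vertex of a $d$-bounded graph is probed with probability at most $Q/n$.

\begin{theorem}[Removing the promise from a tester]\label{thm:tester}
Let $\cT$ be an algorithm with exposure $Q$ that accepts or rejects, and let $\eps\in(0,1]$. Suppose that $\cT$ is $\eps$-node-DP on $d$-bounded graphs, or that $\eps\ge(d+1)Q/n$. Then there is an algorithm $\cT'$ such that:
\begin{enumerate}
\item $\cT'$ is pure $O(d^2\eps)$-node-DP on all graphs;
\item $\cT'$ makes $O(d^2Q(d+1/\eps))$ queries in expectation on every graph;
\item on $d$-bounded graphs, $\cT'$ outputs the answer of $\cT$, flipped with probability $1/10$.
\end{enumerate}
\end{theorem}

\subsection{A projection based on greedy matching}

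Let each vertex have a weight $w_u\in[0,1]$, and let $\theta=1/(d+1)$. We define three procedures with a time parameter $t\in[0,1]$. Again, every call uses fresh randomness.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
$\Free(u,t)$: with probability $1-w_u$, return false. Otherwise go through the points $s$ of a Poisson process of rate $\theta\deg(u)$ on $[0,t]$ in increasing order. At each one, call $\Free(z,s)$ on a uniformly random neighbor $z$. Return false as soon as a call is true, and true if none is.

\smallskip
$\Scan(u,t,\mathsf P)$: with probability $1-w_u$, fail. Otherwise give each neighbor $z$ an independent uniform time $s_z\in[0,1]$. Go through the neighbors with $s_z\le t$ in time order, and \emph{collect} $z$ if $\mathsf P(z,s_z)$ is true. Fail as soon as $d+1$ are collected. If this never happens, return the collected set.

\smallskip
$\Vis(u,t)$: return true if $\Free(u,t)$ is true or $\Scan(u,t,\Free)$ does not fail.
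\end{minipage}}
\end{center}

The recursion of $\Free$ is dominated by a pure birth process of bounded rate per individual, so it has finite expected size. The \emph{record} $R_u$ is the set returned by $\Scan(u,1,\Vis)$, or $\emptyset$ if the scan fails. Records are independent, and each is computed once. The graph $\cP_w(G)$ contains the edge $uz$ when $z\in R_u$ and $u\in R_z$. It is always $d$-bounded. If $G$ is $d$-bounded and $w\equiv1$, then no scan fails and $\cP_w(G)=G$.

Let $p_u(t)=\Pr[\Free(u,t)\text{ is true}]$, and write
\[
\mu_u(t)=\int_0^tp_u(s)\,ds,\qquad S_u(t)=\sum_{z\sim u}p_z(t),\qquad\Lambda_u(t)=\sum_{z\sim u}\mu_z(t).
\]
By Poisson thinning,
\begin{equation}\label{eq:ode}
p_u=w_ue^{-\theta\Lambda_u},\qquad\dot p_u=-\theta p_uS_u,
\end{equation}
where the dot denotes the time derivative. This is a polynomial system with initial value $w$, so $p$ is smooth in $t$ and $w$.

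\begin{lemma}[Conservation]\label{lem:cons}
Suppose differentiable functions $h_u\ge0$ satisfy $\dot h_u\le\sigma_u+\theta p_u\sum_{z\sim u}h_z$. Then $\Phi_h=\sum_up_u\sum_{z\sim u}h_z$ satisfies $\dot\Phi_h\le\sum_u\sigma_uS_u$.
\end{lemma}

\begin{proof}
By~\eqref{eq:ode} and the symmetry of adjacency,
\[
\dot\Phi_h=-\theta\sum_up_uS_u\sum_{z\sim u}h_z+\sum_uS_u\dot h_u\le\sum_u\sigma_uS_u.\qedhere
\]
\end{proof}

The next lemma lets us compare scans with $\Free$.

\begin{lemma}\label{lem:scan}
Let $\mathsf P$ be $\Free$ or $\Vis$. For each $z\sim u$, independently, let $I_z$ indicate that $s_z\le t$ and $\mathsf P(z,s_z)$ is true. Even if one neighbor is omitted from the sum,
\[
\Pr\Bigl[\sum_zI_z\le d\Bigr]\le5e^{-\theta\Lambda_u(t)}.
\]
In particular, $w_u$ times this probability is at most $5p_u(t)$.
\end{lemma}

\begin{proof}
We have $\E I_z\ge\mu_z(t)$ and $\mu_z(t)\le1$. By Markov's inequality for $(1-\theta)^{\sum I_z}$, the probability is at most $(1-\theta)^{-d}e^{-\theta(\Lambda_u(t)-1)}\le e^{3/2}e^{-\theta\Lambda_u(t)}$.
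\end{proof}

Let $b_u(t)$ be the probability that $\Scan(u,t,\Free)$ does not fail. Then $\Vis(u,t)$ is true with probability $a_u=1-(1-p_u)(1-b_u)\le6p_u$. Put $A_u=\int_0^1a_u(t)\,dt$. The record $R_u$ is a function of independent bits: a coin with mean $w_u$, and a bit with mean $A_z$ for each $z\sim u$.

\begin{lemma}[Stability]\label{lem:stab}
For any graph $G$ and weights $w,w'$, the records can be coupled so that at most $31(d+1)^2\|w-w'\|_1$ of them differ in expectation.
\end{lemma}

\begin{proof}
Fix a vertex $x$, and let $\partial$ denote the derivative with respect to $w_x$. Put $\sigma_u=\one\{u=x\}e^{-\theta\Lambda_x}$, and define $h_u$ by $h_u(0)=0$ and
\[
\dot h_u=\sigma_u+\theta p_u\sum_{z\sim u}|\partial\mu_z|.
\]
By~\eqref{eq:ode}, $|\partial p_u|\le\dot h_u$, and so $|\partial\mu_u|\le h_u$. Lemma~\ref{lem:cons} therefore applies. Since $\dot\Lambda_x=S_x$, it gives
\[
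\Phi_h(1)\le\int_0^1e^{-\theta\Lambda_x}S_x\,dt\le1/\theta.
\]
The bit of a neighbor $z$ affects a scan at $u$ only if the coin of $u$ succeeds and at most $d$ other bits are $1$. By Lemma~\ref{lem:scan},
\[
|\partial b_u|\le5\sigma_u+5p_u\sum_{z\sim u}|\partial\mu_z|\le5\dot h_u/\theta.
\]
Hence $|\partial a_u|\le6\dot h_u/\theta$ and $|\partial A_u|\le6h_u(1)/\theta$. For the same reason, the law of $R_u$ changes in total variation at rate at most $\one\{u=x\}+5p_u(1)\sum_{z\sim u}|\partial A_z|$. These rates sum to at most $1+30\Phi_h(1)/\theta\le31/\theta^2$. Move from $w$ to $w'$ one coordinate at a time, and then couple each pair of records optimally and independently.
\end{proof}

A probe to $\cP_w(G)$ at $u$ is answered by computing $R_u$ and then $R_z$ for $z\in R_u$. Let $\mathrm{cost}(u)$ be the number of queries used to compute these records.

\begin{lemma}[Average cost]\label{lem:avg}
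Suppose $w_u$ is a function of $\deg(u)$ that vanishes above $D\ge1$. Then $\sum_u\E\,\mathrm{cost}(u)=O(d^2nD)$.
\end{lemma}

\begin{proof}
We count calls to $\Free$ and $\Scan$. Each accounts for at most one degree query and one neighbor query. Let $c_u(t)$ be the expected number of calls in $\Free(u,t)$, including itself. Then
\[
c_u(t)=1+\theta\int_0^tp_u(s)\sum_{z\sim u}c_z(s)\,ds.
\]
Lemma~\ref{lem:cons} with $\sigma=0$ gives $\Phi_c(t)\le\Phi_c(0)=\sum_uw_u\deg(u)\le nD$.

By Lemma~\ref{lem:scan}, a scan at $u$ examines a neighbor whose time is $s$ with probability at most $5p_u(s)$. So $\Scan(u,t,\Free)$ makes at most $5c_u(t)/\theta$ calls in expectation, and $\Vis(u,t)$ at most $6c_u(t)/\theta$. Computing all the records therefore takes at most
\[
n+\frac{30}\theta\int_0^1\Phi_c(s)\,ds=O(dnD)
\]
calls in expectation.

Finally, the computation of $R_z$ is independent of the other records. Since $S_z$ is nonincreasing, the expected number of records that contain $z$ is at most
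\[
\sum_{u\sim z}5p_u(1)A_z\le30\mu_z(1)S_z(1)\le30\int_0^1p_zS_z\,dt\le30/\theta,
\]
by~\eqref{eq:ode}. So each record is charged $O(d)$ times in expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tester}]
Let $f$ be the acceptance probability of $\cT$, and let $\eta=\min(\eps,(d+1)Q/n)$. For every $d$-bounded $F$,
\begin{equation}\label{eq:lip}
|f(F)-f(F-v)|\le\eta.
\end{equation}
Indeed, the answers to probes differ at no more than $d+1$ vertices, which gives the bound $(d+1)Q/n$. Either hypothesis then gives the bound $\eps$.

Let $\Delta=\lceil1/\eps\rceil$. Set $w_u=1$ if $\deg(u)\le d+\Delta$ and $w_u=0$ if $\deg(u)\ge d+2\Delta$, and interpolate linearly in between. The algorithm $\cT'$ is as follows.
\begin{enumerate}
\item Choose $\tau$ uniformly from $\{d+1,\dots,d+\Delta\}$. Sample each vertex independently with probability $\eta$, and query the degrees of the sampled vertices.
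\item If some sampled degree is at least $\tau$, let the answer be \texttt{Reject}. Otherwise, obtain the answer by running $\cT$ on $\cP_w(G)$.
\item Flip the answer with probability $1/10$, and output it.
\end{enumerate}
Item 3 is immediate. For item 2, the first step makes $\eta n\le(d+1)Q$ queries in expectation. Now condition on the randomness of all the records. Then $\cP_w(G)$ is a fixed $d$-bounded graph, so the second step costs at most $(Q/n)\sum_u\mathrm{cost}(u)$ in expectation. Apply Lemma~\ref{lem:avg} with $D=d+2\Delta$.

For privacy, let $N_G(\tau)$ be the number of vertices of degree at least $\tau$. Before the flip, $\cT'$ accepts with probability $\omega(G)g(G)$, where
\[
\omega(G)=\E_\tau(1-\eta)^{N_G(\tau)},\qquad g(G)=\E f(\cP_w(G)).
\]
Let $G'=G-v$. We have $N_{G'}(\tau)\le N_G(\tau)\le N_{G'}(\tau-1)+1$, and shifting $\tau$ by one changes its law by $1/\Delta$. Hence
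\[
|\omega(G)-\omega(G')|\le\eta+1/\Delta\le2\eps.
\]
Give $v$ weight $w'_v=0$, and give every other vertex its weight $w'_u$ in $G'$. All calls to $\Free$ and $\Vis$ at $v$ are then false, so the records of $(G,w')$ have the same law as those of $G'$. With $N=N_G(d+\Delta)$, we have
\[
\|w-w'\|_1\le1+N/\Delta,\qquad\omega(G)\le e^{-\eta N}.
\]
Changing one record rewires one vertex of the projected graph, which changes $f$ by at most $2\eta$ by~\eqref{eq:lip}. Lemma~\ref{lem:stab} now gives
\[
\omega(G)\,|g(G)-g(G')|\le62(d+1)^2e^{-\eta N}\Bigl(\eta+\frac{\eta N}\Delta\Bigr)\le124(d+1)^2\eps.
\]
So the acceptance probabilities on $G$ and $G'$ differ by $O(d^2\eps)$. After the flip, each output has probability at least $1/10$, and item 1 follows.
\end{proof}

\begin{remark}[Worst-case query bounds]\label{rem:worst}
Suppose we stop with the answer \texttt{Reject} when the number of queries exceeds $1/\eps$ times the bound in item 2. By Markov's inequality, this changes every acceptance probability by at most $\eps$. The resulting algorithm is still pure $O(d^2\eps)$-node-DP, and its error grows by at most $\eps$.
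\end{remark}

\subsection{A lower bound for all testers}

\begin{theorem}[The factor $1/\eps$ is necessary]\label{thm:testerlb}
Let $\cT$ be a $\gamma$-tester for a nontrivial property $\Pi$ of $d$-bounded graphs. Suppose that $\cT$ is $(\eps,\delta)$-node-DP on all graphs and makes at most $q$ queries in expectation on every graph. Let $k=\lfloor1/(24(\eps+\delta))\rfloor$.
\begin{enumerate}
\item We have $q=\Omega\bigl(1/(d(\eps+\delta))\bigr)$.
\item Let $\mathcal F$ be a family of $d$-bounded graphs with a common labeled degree sequence, in which the vertices $1,\dots,k$ are isolated. If $\gamma$-testing $\Pi$ on inputs from $\mathcal F$ requires $Q$ probes without privacy, then $q=\Omega\bigl(Q/(d(\eps+\delta))\bigr)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Deleting the edges at one vertex changes the acceptance probability by at most $\eps+\delta$. So $2k$ such steps, in either direction, change it by at most $1/12$. As $\Pi$ is nontrivial, this forces $k<n$. If $k<d$, the claims reduce to the non-private bounds $q=\Omega(1)$ and $q=\Omega(Q)$. Assume $d\le k<n$.

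Call $1,\dots,k$ the hubs. Let $K$ be the complete bipartite graph between the hubs and the other vertices. Sort the lists of the hubs, and shuffle the other lists independently. Independently, choose a uniformly random sequence of $d$ distinct \emph{special} hubs.

Given a $d$-bounded $G$, let $G^\circ$ be $G$ with all edges at hubs deleted. We build $\widehat G$ from $K$. In the list of each non-hub $u$, overwrite the first $\deg_{G^\circ}(u)$ hubs of the special sequence with the neighbors of $u$ in $G^\circ$, and remove $u$ from the lists of those hubs. Deleting the edges at the hubs of $\widehat G$ gives $G^\circ$, so $\widehat G$ is within $2k$ steps of a suitable ordering of $G$. Thus $\cT$ accepts $\widehat G$ with probability at least $7/12$ if $G\in\Pi$, and at most $5/12$ if $G$ is $\gamma$-far.

For item 1, run $\cT$ on $K$. Each query involves at most one hub, as its argument or its answer, and the run is independent of the special sequence. So it involves a special hub with probability at most $dq/k$. Otherwise, the run on $\widehat G$ is identical. Comparing a graph in $\Pi$ with a far graph gives $1/6\le2dq/k$.

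For item 2, let $G\in\mathcal F$, so that $G^\circ=G$. The degree sequence determines which entries are overwritten, as well as the lists of all hubs. We can therefore simulate $\cT$ on $\widehat G$, probing $u$ in $G$ only when an overwritten entry in the list of $u$ is read. By Lemma~\ref{lem:hidden}, this takes at most $(2d+2)q/k$ probes in expectation. Truncation by Markov's inequality and a constant number of repetitions give a tester on $\mathcal F$ with $O(dq/k)$ probes.
\end{proof}

\subsection{Applications}

In both corollaries, we first reduce the error of the non-private tester to $1/5$ by repetition, which multiplies its exposure by a constant. We then apply Theorem~\ref{thm:tester} with $\eps$ divided by a large multiple of $d^2$. The result is pure $\eps$-node-DP and has error at most $3/10$.

\begin{corollary}[Constant-query testable properties]\label{cor:const}
Fix $d$ and $\gamma$. Let $\Pi$ be a graph property with a $\gamma$-tester whose query complexity is independent of $n$. There is a constant $C$ such that, for all $C/n\le\eps\le1$, $\Pi$ has a $\gamma$-tester that is $\eps$-node-DP on all graphs and makes $O(1/\eps)$ queries in expectation. If $\Pi$ is nontrivial, then $\Omega(1/\eps)$ queries are necessary, even for $(\eps,\eps)$-node-DP.
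\end{corollary}

\begin{proof}
We use the relabeling argument of~\cite{GR11}. Run the given tester, with $Q_0$ probes, on a uniformly relabeled copy of the input. Call a probe a \emph{root} if its label has not occurred in an earlier probe or answer. For large $n$, a root is uniform among at least $n/2$ unseen vertices. Every probed vertex is within distance $Q_0$ of a root. So the exposure is at most $2Q_0(d+1)^{Q_0}=O(1)$. Apply Theorems~\ref{thm:tester} and~\ref{thm:testerlb}.
\end{proof}

The range of $\eps$ is optimal up to the constant $C$, since the proof of Theorem~\ref{thm:testerlb} shows that no tester exists for $\eps\le1/(24n)$. The corollary applies to $H$-freeness for every fixed connected $H$~\cite{GR02}. It also applies to every hyperfinite property, including planarity, because Newman and Sohler~\cite{NS13} proved that these have constant-query testers on all $d$-bounded graphs. No private partition oracle is needed.

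\begin{corollary}[Bipartiteness]\label{cor:bip}
Fix $d\ge3$ and a sufficiently small $\gamma>0$. There is a constant $C$ such that, for large $n$ and $(\log n)^C/\sqrt n\le\eps\le1$, the optimal expected query complexity of $\gamma$-testing bipartiteness with $\eps$-node-DP on all graphs is $\widetilde O(\sqrt n/\eps)$ and $\Omega(\sqrt n/\eps)$.
\end{corollary}

\begin{proof}
The tester of~\cite{GR99} performs lazy regularized random walks of total length $\widetilde O(\sqrt n)$ from uniformly random vertices. As observed in~\cite{FGMS26}, each position of such a walk is uniform. So the tester has exposure $\widetilde O(\sqrt n)$, and Theorem~\ref{thm:tester} applies.

By~\cite{GR02}, distinguishing bipartite $3$-regular multigraphs on $N$ vertices from those that need $\Omega(N)$ edge deletions to become bipartite requires $\Omega(\sqrt N)$ queries. Take $N\approx n/8$, and subdivide each edge twice, naming each new vertex after the half-edge it lies on. This gives simple graphs with a common degree sequence and the same number of required deletions. A probe to them costs $O(1)$ queries to the original. Pad with at least $n/3\ge k$ isolated vertices, and apply item 2 of Theorem~\ref{thm:testerlb}.
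\end{proof}

\end{document}
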